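# The statistical cost of a Frank-Wolfe iteration in concave zero-norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Sparse points of a polyhedron are often computed by applying the Frank-Wolfe algorithm with unitary stepsize to a concave approximation of the zero-norm. Suppose that the polyhedron is defined by $m$ sampled inequalities in $n$ variables. We ask how the probability of violating a new inequality depends on the number $T$ of iterations. For $n\ge3$ we prove that its worst-case expectation is asymptotic to $nT/m$. Thus each iteration can cost as much as $n$ additional variables, although the feasible set never changes. For feature selection we show that the worst-case classification error has order $(n/m)\min\{T,\log(m/n)\}$, for all the usual concave formulations and for any distribution of the starting point. When run to termination, the method therefore loses a logarithmic factor against $\ell_1$ minimization. Finally, we show that if null variables are permanently eliminated, then $n$ can be replaced by a quantity determined by the first iterate, and that this fails without elimination.

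**Keywords** Zero-norm · Frank-Wolfe algorithm · Feature selection · Generalization · Scenario optimization

## 1 Introduction

We study the zero-norm problem

$$\min\ \|x\|_0\qquad\text{subject to}\quad x\in P, \tag{1}$$

when $P\subseteq R^n$ is described by $m$ inequalities drawn independently from an unknown distribution. The main example is feature selection, where each training point contributes one inequality.

The concave approach replaces $\|x\|_0$ with $\sum_i f(|x_i|)$. Mangasarian [10] used $f(t)=1-\exp(-\alpha t)$ (see also [4]), and Weston et al. [13] used $f(t)=\log(t+\epsilon)$. Rinaldi, Schoen and Sciandrone [12] added $(t+\epsilon)^p$ with $0<p<1$ and $-(t+\epsilon)^{-p}$ with $p\ge1$. In all cases one applies the Frank-Wolfe algorithm with unitary stepsize (FW1), which solves a finite sequence of weighted $\ell_1$ problems. The variant FW1-RD of [12] discards a variable as soon as it vanishes. That paper compares the methods by sparsity and running time, and sets generalization aside.

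In this literature an iteration costs only the time needed for one linear program. We ask whether it also has a statistical cost: *how fast can the probability of violating an unseen constraint grow along the iterations?*

For a single convex program in $n$ variables the answer is known. The expected violation probability is at most $n/(m+1)$ [5], and this is attained [6]. Similarly, the support vector machine has the optimal error rate $n/m$ [3]. For several programs, upper bounds come from counting the constraints that determine the output: see [11] for cascades of convex programs and [7, 8] for general compression schemes. Here such a count gives $nT/(m+1)$, while uniform convergence [2] gives $O((n/m)\log(m/n))$.

One might expect both bounds to be loose. The $T$ linear programs have the same feasible set, each iterate is determined by $n$ equations, and the costs vary smoothly with the previous iterate. If the $T$ cost vectors were fixed in advance, even the worst of the $T$ solutions would have expected violation probability $O((n+\log T)/m)$. The logarithm in the uniform bound is known to be necessary for specially chosen consistent learners [1], and a logarithmic loss has been proved for AdaBoost in the weak learning model [9]. We know of no lower bound that grows with $T$ for successive linear programming.

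We show that both bounds are attained, the first with its exact constant. In Sect. 2 we fix the setting and record the upper bounds. In Sect. 3 we construct polyhedra on which every iteration finds new unsampled constraints to violate while continuing to violate the earlier ones, and we deduce the asymptotic value $nT/m$. In Sect. 4 we transfer the construction to feature selection and determine the order of the error for every $T$. In Sect. 5 we prove that FW1-RD has a dimension-free guarantee which FW1 lacks.

## 2 Setting and upper bounds

**Assumption 1** *The function $f$ is twice continuously differentiable on $[0,\infty)$, with $f'>0$, $f''<0$, and $f'(t)\to0$ as $t\to\infty$.*

This is assumed throughout. It holds for the four functions above, whatever their parameters. We write $e$ for the vector of ones, $e_i$ for the coordinate vectors, and $[K]=\{1,\dots,K\}$. The letter $C$ denotes absolute constants.

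Let $\mu$ be a probability distribution on constraints

$$a^\top x+c^\top\theta\ge b,\qquad x\in R^n,\quad \theta\in R^q,\quad q\in\{0,1\}.$$

The variable $\theta$, when present, is an unpenalized intercept. We always require that some point satisfy $\mu$-almost every constraint. Let $P$ be defined by $m$ independent constraints with law $\mu$, and let $V(x,\theta)$ be the $\mu$-probability of the constraints violated by $(x,\theta)$.

In *feature selection*, a point $u\in R^n$ with label $\ell=\pm1$ gives the constraint $\ell(u^\top x+\theta)\ge1$. The classification error is

$$\mathrm{Err}(x,\theta)=\mu\{\ell(u^\top x+\theta)\le0\}\le V(x,\theta).$$

For $w>0$ consider the linear program

$$\min\ \sum_{i=1}^n w_i|x_i|\qquad\text{subject to}\quad (x,\theta)\in P. \tag{2}$$

Ties are resolved by taking the lexicographically smallest $x$ and then the smallest $|\theta|$.

**Algorithms FW1 and FW1-RD**

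1. Take $y^0>0$, independent of the sample. Let $(x^1,\theta^1)$ solve (2) with $w_i=f'(y_i^0)$.
2. For $t=1,2,\dots$, consider (2) with $w_i=f'(|x^t_i|)$. In FW1-RD, also impose $x_i=0$ whenever $x_i^t=0$. If $(x^t,\theta^t)$ is optimal, stop. Otherwise let $(x^{t+1},\theta^{t+1})$ be the solution.

Both algorithms terminate [10, 12]. After termination we keep the iterates constant, and $T=\infty$ refers to the final one. For $y^0=e$, the first iterate is the minimum $\ell_1$-norm solution.

Fix $f$, the law of $y^0$, and one of the two algorithms. Define

$$V^\star(n,m,T)=\sup_\mu \mathbb E\,V(x^T),\qquad E^\star(n,m,T)=\sup_\mu \mathbb E\,\mathrm{Err}(x^T,\theta^T).$$

The first supremum is over laws with $q=0$, and the second is over feature selection laws.

We shall use the following theorem of [2]. For a class of sets of VC dimension at most $v$, with probability at least $1-\delta$, every set of the class that contains none of $m$ independent sample points has probability at most

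$$\frac Cm\left(v\log\Big(2+\frac mv\Big)+\log\frac1\delta\right). \tag{3}$$

The constraints violated by a point form a homogeneous halfspace in the coefficients $(a,c,b)$. Hence (3) applies with $v=|I|+q+1$ to the points whose $x$ is supported in a fixed set $I$.

**Proposition 1** *For both algorithms and $m\ge 2n$,*

$$\mathbb E\,V(x^T,\theta^T)\le\min\left\{\frac{(n+q)T}{m+1},\ C\,\frac nm\log\frac mn\right\}.$$

*Proof* The second bound follows by integrating (3). For the first we use the classical leave-one-out argument. Draw $m+1$ constraints. By Proposition 6 in the Appendix, all but at most $(n+q)T$ of them can be individually omitted without changing the $T$-th iterate. Each such constraint is satisfied by the iterate computed from the other $m$. The claim follows by exchangeability. □

## 3 The exact cost of an iteration

In this section $q=0$. We work in a dimension $d\ge3$, with $F(x)=\sum_if(x_i)$ on the open positive orthant $\Omega\subset R^d$. The Hessian of $F$ is negative definite.

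We say that $d$ vectors *surround* $w$ if they form a basis in which $w$ has positive coordinates. If the normals of $d$ constraints active at a feasible point $\bar x$ surround $w$, then $\bar x$ is the unique minimizer of $w^\top x$. If moreover $w,\bar x\in\Omega$, it is the unique solution of (2).

A vector $a$ *exposes* $z$ in a finite set $X$ if $a^\top(x-z)>0$ for all $x\in X\setminus\{z\}$.

Fix $K\ge2$. A *chain* is an ordered list of $K$ constraints. A point has *level* $j\in[K]$ on a chain if it violates the first $j-1$ constraints and satisfies the others.

The next proposition describes one iteration. The outcome $o$ will record the first sampled constraint in each of $d$ chains, and $x_o$ will be the resulting iterate. The point $z_o$ violates the same constraints as $x_o$, and is placed so that the construction can be repeated near it.

**Proposition 2** *Let $z\in\Omega$, and let $w$ and $g=\nabla F(z)$ be linearly independent. Let $U\subseteq\Omega$ be a neighborhood of $z$, and let $N$ be an open set containing $w$ and $g$. There exist chains $A_1,\dots,A_{d-1}$, chains $B_r$ for $r\in[K]^{d-1}$, and distinct points $x_o,z_o\in U$ for $o\in[K]^d$, with the following properties. For $o=(r,j)$, call $A_1,\dots,A_{d-1},B_r$ the chains of $o$.*

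(i) *Every constraint has its normal in $N$, and its hyperplane meets $U$.*

(ii) *Both $x_o$ and $z_o$ have level $o_i$ on the $i$-th chain of $o$, and level $1$ on all other chains. No hyperplane contains $z_o$.*

(iii) *For $i=1,\dots,d$, constraint number $o_i$ of the $i$-th chain of $o$ is active at $x_o$. The normals of these $d$ constraints surround $w$.*

(iv) *The vectors $\nabla F(x_o)$ and $\nabla F(z_o)$ are linearly independent, and each exposes $z_o$ in the set of all points $x_{o'},z_{o'}$.*

*Proof* **The chains $A_i$.** Take $\xi_1,\dots,\xi_{d-1}$ with zero sum, spanning a complement of $\mathrm{span}\{w,g\}$. For small $\eta>0$, the vectors $a_i=w-\eta g+\eta\xi_i$ lie in $N$. Since

$$w=\frac1{d-1}\sum_ia_i+\eta g,$$

the vectors $a_1,\dots,a_{d-1},g$ surround $w$. After a small perturbation of $a_1$ we also have $a_1^\top\nabla^2F(z)^{-1}g\ne0$.

Choose an open neighborhood $N_0\subseteq N$ of $g$ such that $a_1,\dots,a_{d-1},\nu$ surround $w$ for all $\nu\in N_0$. Shrink $U$ to an open neighborhood of $z$ on which

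$$\nabla F(p)\in N_0,\qquad a_1^\top\nabla^2F(p)^{-1}\nabla F(p)\ne0. \tag{4}$$

By the inverse function theorem, for small $\delta>0$ there are points $p_r\in U$, $r\in[K]^{d-1}$, with

$$a_i^\top(p_r-z)=-\delta r_i\quad(i<d),\qquad F(p_r)=F(z).$$

Let the $j$-th constraint of $A_i$ be $a_i^\top(x-z)\ge-\delta j$. Then $p_r$ has level $r_i$ on $A_i$.

Strict concavity gives $\nabla F(p_r)^\top(p_{r'}-p_r)>0$ for $r'\ne r$. We can therefore choose disjoint neighborhoods $U_r\subseteq U$ of the points $p_r$, and neighborhoods $N_r\subseteq N_0$ of their gradients, such that

$$\nu^\top(x'-x)>0\qquad\text{for }\nu\in N_r,\ x\in U_r,\ x'\in U_{r'},\ r'\ne r. \tag{5}$$

We also require that $\nabla F(U_r)\subseteq N_r$, and that $|a_i^\top(x-p_r)|<\delta$ on $U_r$ for all $i<d$.

**The normals of $B_r$.** Fix $r$, and write $p=p_r$, $\gamma=\nabla F(p)$, $H=\nabla^2F(p)$. Define $v$ by

$$a_i^\top v=0\quad(i<d),\qquad \gamma^\top v=1.$$

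Give $\gamma^\perp$ the inner product $\langle h,h'\rangle=-h^\top Hh'$. The functional $h\mapsto v^\top Hh$ is not identically zero on $\gamma^\perp$. Otherwise $v$ would be a nonzero multiple of $H^{-1}\gamma$, contrary to (4).

The cone $\{h\in\gamma^\perp:a_i^\top h>0\text{ for all }i<d\}$ is nonempty and open in $\gamma^\perp$. Since $\dim\gamma^\perp\ge2$, it contains a unit vector $h$ that is not parallel to the vector representing this functional. Hence there is a unit vector $h'\in\gamma^\perp$ with $\langle h,h'\rangle=0$ and $v^\top Hh'>0$. For small $\varphi\in(0,1/K)$, the unit vectors

$$h_k=h\cos k\varphi+h'\sin k\varphi,\qquad k\in[K],$$

belong to the cone, and $v^\top Hh_k$ is strictly increasing in $k$.

Choose $\lambda_j\in R^d$ with $\lambda_j^\top h=\sin((j+\frac12)\varphi)$ and $\lambda_j^\top h'=-\cos((j+\frac12)\varphi)$. Set $\nu_j=\gamma+\eta'\lambda_j$, with $\eta'>0$ so small that $\nu_j\in N_r$ and $\nu_j^\top v>0$ for all $j\in[K]$. Then

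$$\nu_j^\top h_k=\eta'\sin\big((j+\tfrac12-k)\varphi\big)\quad\begin{cases}<0&\text{if }j<k,\\ >0&\text{if }j\ge k.\end{cases} \tag{6}$$

**The points.** Put $\bar z_j=p+\rho h_j$. As $\rho\to0$,

$$\begin{aligned}\nabla F(\bar z_j)^\top(\bar z_k-\bar z_j)&=\rho^2(1-\langle h_j,h_k\rangle)+o(\rho^2),\\ \nabla F(\bar z_j)^\top(p-\bar z_j)&=\rho^2+o(\rho^2).\end{aligned} \tag{7}$$

Fix $\rho>0$ so that all $\bar z_j$ are interior to $U_r$ and the quantities in (7) are positive, the first for $k\neq j$. The numbers $c_j=\rho\,v^\top Hh_j$ are strictly increasing. Take $D>\max_jc_j$ and, for small $\sigma>0$, define

$$x_j=p-\sigma c_jv,\qquad z_j=\bar z_j+\sigma\big(\tfrac12c_j^2-D\big)v.$$

These are distinct points of $U_r$. They are the points $x_o,z_o$ for $o=(r,j)$. Let the $j$-th constraint of $B_r$ be $\nu_j^\top(x-x_j)\ge0$.

**Verification.** Properties (i) and (iii) hold by construction.

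For (ii), we have $a_i^\top(x_k-p)=0$ and $0<a_i^\top(z_k-p)<\delta$, which give the required levels on $A_i$. On $B_r$ we have

$$\nu_j^\top(x_k-x_j)=\sigma(c_j-c_k)\nu_j^\top v,\qquad \nu_j^\top(z_k-x_j)=\rho\,\nu_j^\top h_k+O(\sigma).$$

By (6), both $x_k$ and $z_k$ have level $k$ for small $\sigma$. By (5), they strictly satisfy every $B_{r'}$ with $r'\ne r$. All the inequalities involving $z_k$ are strict, so (ii) follows.

For (iv), the points in other sets $U_{r'}$ are covered by (5). Within $U_r$, (7) and continuity show that $\nabla F(z_j)$ exposes $z_j$ for small $\sigma$. From $\nabla F(x_j)=\gamma-\sigma c_jHv+o(\sigma)$ we get

$$\begin{aligned}\nabla F(x_j)^\top(z_k-p)&=\sigma\big(\tfrac12(c_k-c_j)^2-\tfrac12c_j^2-D\big)+o(\sigma),\\ \nabla F(x_j)^\top(x_k-p)&=-\sigma c_k+o(\sigma).\end{aligned}$$

For small $\sigma$, the least of these $2K$ values is attained only at $z_j$. Finally, the second line of (7) shows that $\nabla F(\bar z_j)$ is not a multiple of $\gamma$. Hence $\nabla F(z_j)$ and $\nabla F(x_j)$ are linearly independent for small $\sigma$. □

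We now iterate the construction. The families below consist of chains and of some further constraints. The first $K-1$ constraints of each chain are called *light*, and all the others *heavy*. Given a subfamily $S$, the *index* of a chain is the position of its first light constraint in $S$, or $K$ if there is none. An *inspection rule* selects distinct chains one at a time, each choice depending only on the indices of the chains already selected.

**Proposition 3** *Let $z,w,U,N$ be as in Proposition 2, and let $T\ge0$ be an integer. There exist a finite family of constraints satisfying* (i) *and an inspection rule selecting $dT$ chains, with the following property. For every subfamily $S$ containing all heavy constraints, with feasible set $P_S$, the points*

$$x^1=\arg\min_{x\in P_S}w^\top x,\qquad x^{t+1}=\arg\min_{x\in P_S}\nabla F(x^t)^\top x$$

*are uniquely defined and lie in $U$. For $t\ge\max\{T,1\}$, the level of $x^t$ on each inspected chain equals the index of that chain.*

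*Proof* We use induction on $T$. For $T=0$, take $2d$ heavy constraints active at $z$, with normals in $N$, of which $d$ surround $w$ and $d$ surround $g$. Then $x^t=z$ for all $t$.

Let $T\ge1$. Shrink $U$ so that $\nabla F(U)\subseteq N$, and apply Proposition 2. By (ii) and (iv) we can choose balls $U_o\subseteq U$ around the points $z_o$, meeting none of the hyperplanes, and open sets $N_o\subseteq N$ containing $\nabla F(x_o)$ and $\nabla F(z_o)$, such that

$$a^\top(x'-x)>0\qquad\text{for }a\in N_o,\ x\in U_o,\ x'\in\{x_{o'}:o'\in[K]^d\}\cup\bigcup_{o'\ne o}U_{o'}. \tag{8}$$

For each $o$, add the family $\mathcal F_o$ given by the induction hypothesis for $z_o,\nabla F(x_o),U_o,N_o$ and $T-1$. By (8), every constraint of $\mathcal F_o$ holds at all points $x_{o'}$, and on all balls $U_{o'}$ with $o'\ne o$.

The rule first inspects $A_1,\dots,A_{d-1}$, obtaining indices $r$, and then $B_r$, obtaining an index $j$. It continues with the rule of $\mathcal F_o$, where $o=(r,j)$.

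By (ii) and (8), $x_o\in P_S$. By (iii), $x^1=x_o$. Moreover, every point of $U_o$ satisfies all constraints of $S$ outside $\mathcal F_o$. The sequence generated on $S\cap\mathcal F_o$ from the cost $\nabla F(x_o)$ stays in $U_o$. Its points are therefore feasible for $S$, and are the unique minimizers over $P_S$ as well. Thus they are $x^2,x^3,\dots$.

On the first $d$ inspected chains, $x_o$ and all points of $U_o$ have the required levels by (ii). The induction hypothesis covers the remaining chains. □

If $N\subseteq\Omega$, every constraint of this family has $a>0$ and $b>0$. No coordinate of an iterate vanishes, so the sequence in Proposition 3 is the one produced by both FW1 and FW1-RD from the initial weights $w$.

**Theorem 1** *Let $n\ge3$, let $T\ge1$ be an integer, and let $y^0>0$ be fixed. For both algorithms,*

$$\lim_{m\to\infty}m\,V^\star(n,m,T)=nT.$$

*Proof* Proposition 1 gives the upper bound. For the lower bound put $w=\nabla F(y^0)$, and obtain $z$ by increasing one coordinate of $y^0$. Then $w$ and $\nabla F(z)$ are linearly independent. Apply Proposition 3 with $d=n$ and $U=N=\Omega$.

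Fix $\tau>0$. For large $m$, give each light constraint probability $\tau/m$, and divide the remaining probability equally among the heavy constraints. As $m\to\infty$, all heavy constraints are sampled with probability tending to one. The numbers of occurrences of the light constraints converge to independent Poisson variables of mean $\tau$.

In the limit, the indices $J_1,\dots,J_{nT}$ of the inspected chains are independent, because no chain is inspected twice. They satisfy $\Pr(J_i>j)=\exp(-j\tau)$ for $j<K$. When all heavy constraints are sampled, Proposition 3 gives

$$mV(x^T)\ge\tau\sum_{i=1}^{nT}(J_i-1).$$

Therefore

$$\liminf_{m\to\infty}mV^\star(n,m,T)\ge nT\,\tau\sum_{j=1}^{K-1}\exp(-j\tau).$$

Let $K\to\infty$ and then $\tau\to0$. □

## 4 The classification error in feature selection

A point that violates its margin constraint need not be misclassified. The next proposition removes this difficulty at the price of one feature. We call *anchors* the point $e_n$ with label $+1$ and the point $-e_n$ with label $-1$.

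**Proposition 4** *Let $\mathcal F$ be a finite family of constraints $a^\top x\ge b$ in $R^{n-1}$, with $a\ge0$, $a\ne0$ and $b>0$, and let $\omega>0$. Represent each constraint by the point $(\Lambda a,1-\Lambda b)\in R^n$ with label $+1$. For large $\Lambda$, these points and the anchors are separable, and the following holds for both algorithms, every $S\subseteq\mathcal F$, and every start with $f'(y_n^0)\ge\omega$.*

*Let $x^t$ be the iterates on $S$, started from the first $n-1$ coordinates of $y^0$. Then the iterates on the anchors and the points representing $S$ are $(x^t,1)$, with $\theta^t=0$. They misclassify every point whose constraint is violated by $x^t$.*

*Proof* Write the variables as $(x,\zeta,\theta)$ with $x\in R^{n-1}$. The anchors require $|\theta|\le\zeta-1$, and each other point requires

$$\Lambda(a^\top x-b\zeta)+\zeta+\theta\ge1. \tag{9}$$

For $\zeta=1$ we have $\theta=0$, and (9) becomes $a^\top x\ge b$. Taking $x$ to be a large multiple of $e$ proves separability.

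We show by induction that every optimal solution of every linear program has $\zeta=1$. Let $I$ be the set of coordinates of $x$ not yet eliminated, $e_I$ its indicator vector, and $a_{\min}$ the least positive entry of the normals in $\mathcal F$. Each constraint of $S$ has $a^\top e_I\ge a_{\min}$. This is clear if nothing has been eliminated. Otherwise it follows from $b>0$ and the feasibility of the previous iterate.

Let $(x,\zeta,\theta)$ be feasible with $\zeta>1$. By (9), $a^\top x\ge b\zeta-2(\zeta-1)/\Lambda$. Hence $(\tilde x,1,0)$ is feasible, where

$$\tilde x=\frac x\zeta+\frac{2(\zeta-1)}{\Lambda a_{\min}}\,e_I .$$

All weights are at most $f'(0)$, and the weight of $\zeta$ is at least $\min\{\omega,f'(1)\}$. The new point therefore has smaller cost as soon as

$$\Lambda>\frac{2nf'(0)}{a_{\min}\min\{\omega,f'(1)\}}.$$

This proves the correspondence between the iterates.

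Each $x^t$ is a vertex of the intersection of $P_S$ with an orthant, so it belongs to a finite set independent of $\Lambda$ and $y^0$. The classifier takes the value $1+\Lambda(a^\top x^t-b)$ at the point representing $(a,b)$. For large $\Lambda$ this is negative whenever $a^\top x^t<b$. □

**Corollary 1** *Let $n\ge4$, let $T\ge1$ be an integer, and let $y^0>0$ be fixed. For both algorithms,*

$$(n-1)T\le\liminf_{m\to\infty}mE^\star(n,m,T)\le\limsup_{m\to\infty}mE^\star(n,m,T)\le(n+1)T.$$

*Proof* Use Proposition 1 for the upper bound. For the lower bound, repeat the proof of Theorem 1 in dimension $n-1$ and apply Proposition 4, counting the anchors among the heavy constraints. □

We now let $n$ and $T$ vary with $m$, and allow random starting points, as used in the experiments of [12].

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $n\ge4$, $m\ge512n$ and $1\le T\le\infty$. For both algorithms and every law of $y^0$,*

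$$c\,\frac nm\min\Big\{T,\log\frac mn\Big\}\le E^\star(n,m,T)\le C\,\frac nm\min\Big\{T,\log\frac mn\Big\}.$$

*Proof* The upper bound is in Proposition 1.

For the lower bound we construct constraints in $R^{n-1}$ of total probability at most $1/2$, represent them as in Proposition 4, and divide the remaining probability equally between the anchors. Choose $\omega$ so that $\Pr(f'(y_n^0)<\omega)\le0.001$. Outside an event of probability at most $0.002$, both anchors are sampled and Proposition 4 applies.

If $T=1$, give each constraint $x_i\ge1$, $i<n$, probability $1/m$. Each is absent from the sample with probability at least $1/4$, and is then violated. This proves the claim for $T=1$.

Let $T\ge2$, and put

$$T_0=\min\Big\{T-1,\ \Big\lfloor\log_{16}\frac m{32n}\Big\rfloor\Big\}\ge1.$$

Take $k=\lfloor(n-1)/3\rfloor\ge n/6$ disjoint triples of variables. Every constraint will involve a single triple, so the linear programs decompose. We describe the constraints of one triple, working in $R^3$.

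We first make the iterates independent of the start. Choose $\eta>0$ so that the vectors $a_i=e_i+\eta e$, $i=1,2,3$, surround the initial weights of the triple with probability at least $0.999$. The nonzero vectors in the cone generated by the $a_i$ have bounded ratios of coordinates. Since $f'(t)\to0$, there is $p\in\Omega$ with $w=\nabla F(p)$ outside this cone. By Farkas' lemma, the open set

$$\{z\in\Omega:\ a_i^\top(z-p)>0\ \ (i=1,2,3),\quad w^\top(z-p)<0\}$$

is nonempty. Choose $z$ in it with $\nabla F(z)$ not parallel to $w$, moving one coordinate if necessary. Concavity gives $F(z)<F(p)$, and hence $\nabla F(z)^\top(p-z)>0$.

We can thus choose a neighborhood $U$ of $z$ inside this open set, and an open set $N\subseteq\Omega$ containing $w$ and $\nabla F(z)$, such that $a^\top(p-x)>0$ for all $a\in N$ and $x\in U$. Take the family of Proposition 3 with $d=3$, $K=2$ and depth $T_0$, and add the three heavy constraints $a_i^\top(x-p)\ge0$.

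Suppose that all heavy constraints of the triple are sampled and that the $a_i$ surround its initial weights. Then its first iterate is $p$, and the following ones are those of Proposition 3. As $T\ge T_0+1$, the $T$-th iterate violates every inspected light constraint that is absent from the sample.

The size of the family in Proposition 3 satisfies $M_0=6$ and $M_t=12+8M_{t-1}$. So each triple has at most $8^{T_0+1}$ constraints. Give each light constraint probability $1/m$ and each heavy one probability $10T_0/m$. Since $T_0\le2^{T_0-1}$, the total over all triples is at most

$$\frac n3\cdot\frac{40\cdot16^{T_0}}m<\frac12 .$$

A given triple has a missing heavy constraint with probability at most $8^{T_0+1}\exp(-10T_0)<0.003$.

Let $Z\le3T_0$ be the number of inspected light constraints of the triple that are absent. Condition on the numbers of occurrences of the light constraints already inspected. Each remaining draw equals the next inspected one with probability at most $2/m$, so that constraint is absent with probability at least $(1-2/m)^m\ge1/16$. Hence $\mathbb EZ\ge3T_0/16$.

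The exceptional events have total probability at most $0.006$. The triple therefore contributes at least

$$\frac{3T_0}m\Big(\frac1{16}-0.006\Big)\ge\frac{T_0}{6m}$$

to the expected error. Summing over the triples gives $E^\star\ge nT_0/(36m)$, which proves the claim. □

By Proposition 1, the $\ell_1$ solution has expected error at most $(n+1)/(m+1)$ on every separable distribution. Theorem 2 with $T=\infty$ shows that the stationary point returned for any of the four concave formulations can be worse by a factor of order $\log(m/n)$.

A multistart strategy does not remove this loss. For any fixed number of starts, $\eta$ and $\omega$ can be chosen to serve all of them at once. The lower bound then holds whichever run is selected.

## 5 The effect of eliminating null variables

Variable elimination was introduced in [12] to save computing time. It also limits overfitting. Let $k_1$ be the least number of sampled constraints that give the same first iterate as the whole sample, and put

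$$s=\max\{1,\ k_1,\ \|x^1\|_0+q\}.$$

This number depends only on the first linear program, and $s\le n+q$ by Proposition 6. Inactive constraints can be dropped, so in the nondegenerate case, where $\|x^1\|_0+q$ constraints are active, $s$ simply counts the variables that survive the first iteration.

**Theorem 3** *Let $1\le T\le\infty$ and $0<\delta<1$. In any dimension, with probability at least $1-\delta$, Algorithm* FW1-RD *satisfies*

$$V(x^T,\theta^T)\le\frac Cm\left(s\min\Big\{T,\log\Big(2+\frac ms\Big)\Big\}+\log\frac1\delta\right).$$

*Proof* We use the block argument of [3], with a union bound over sizes as in [8]. For each integer $1\le k\le m/2$, fix a partition of the sample positions into $2k$ blocks of size at least $m/(4k)$. Call a union of $k$ blocks a $k$-half. There are at most $4^k$ of them, each omits at least $m/4$ positions, and any $k$ positions lie in one of them.

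Fix a $k$-half and run the algorithm on it. The probability that its $T$-th iterate satisfies all the omitted constraints and has

$$V>\frac4m\log\frac{2\cdot8^k}\delta$$

is at most $\delta/(2\cdot8^k)$. With probability at least $1-\delta/2$, this occurs for no $k$ and no $k$-half.

Every linear program after the first has at most $s$ variables. By Proposition 6, there are at most $sT$ constraints such that every subsample containing them has the same $T$-th iterate as the whole sample. Taking $k=sT$ gives the bound with $T$. If $sT>m/2$, that bound is trivial.

Next, condition on a $k$-half whose first iterate has a support $I$ with $|I|+q\le k$. Apply (3) to the omitted constraints and the points supported in $I$, with $v=k+1$ and failure probability $\delta/(2\cdot8^k)$. All these estimates hold together with probability at least $1-\delta/2$.

If $s\le m/2$, some $s$-half has the same first iterate as the whole sample. Every iterate of FW1-RD is supported in the corresponding set $I$ and satisfies the omitted constraints. This gives the logarithmic bound, which is trivial if $s>m/2$. □

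Adding null features to the distributions of Theorem 2 shows that the main term cannot be improved in order. The next proposition shows that elimination is essential.

**Proposition 5** *Let $y^0=e$. For every $m$ there is a feature selection law for which, with probability at least $1-5(7/8)^m$:*

(i) *$s\le4$, and every iterate of either algorithm uses at most three features;*

(ii) FW1-RD *ends with error $0$, while* FW1 *ends with error $1/4$.*

*Proof* Choose $\kappa$ with $1<\kappa<f'(1)/f'(2)$, and then $L>0$ such that

$$f'(1)-\kappa f'(2)-2f'(0)/L>0. \tag{10}$$

Use variables $x_1,x_2$, and one variable $\xi_J$ for each $m$-element subset $J$ of $[2m]$. Consider the constraints

$$x_2\ge2,\qquad\kappa x_1+x_2\ge2+\kappa, \tag{11}$$

$$2x_1+L\sum_{J\ni j}\xi_J\ge1,\qquad j\in[2m]. \tag{12}$$

Represent them as in Proposition 4, which adds one feature. Give probability $1/8$ to each anchor and to each constraint in (11), and $1/(4m)$ to each constraint in (12). With the stated probability, the sample contains the anchors, both constraints (11), and at least one constraint (12).

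The normals in (11) surround $(1,1)$. Hence the first iterate has $x_1=1$, $x_2=2$ and $\xi=0$. It is determined by (11) and the anchors, so $s\le4$. Algorithm FW1-RD keeps $\xi=0$. All constraints (12) then coincide, so its iterates satisfy all of them and have error $0$.

In the second linear program of FW1, the least cost for a given $x_1$ is

$$f'(1)|x_1|+f'(2)\max\{2,\,2+\kappa-\kappa x_1\}+\frac{f'(0)}L\max\{0,\,1-2x_1\}.$$

By (10), this is minimized only at $x_1=0$. Then $x_2=2+\kappa$. The optimal vectors $\xi$ are nonnegative, have sum $1/L$, and are supported on sets containing all sampled $j$. The selected solution is a vertex, so it uses a single set $J$.

In the third program the weight of $x_1$ has increased, that of $x_2$ has decreased, and $\xi_J$ has the least weight among the variables $\xi$. The same calculation shows that the current point is optimal, so FW1 stops. It misclassifies exactly the $m$ points with $j\notin J$, whose total probability is $1/4$. □

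This does not conflict with Proposition 8 of [12], according to which null variables stay null when $f'(0)$ is large enough. The threshold there depends on the polyhedron, whereas here $f$ is fixed before the data.

## 6 Conclusions

In the worst case, $T$ Frank-Wolfe iterations in $n\ge3$ variables have the same asymptotic violation probability as one convex program in $nT$ variables. In feature selection, the worst-case error grows linearly with the number of iterations until it reaches the order of the bound valid for an arbitrary separating hyperplane. Neither the choice of the concave function nor randomization of the start prevents this. Limiting the number of iterations does, and eliminating null variables removes the dependence on the ambient dimension.

The distributions in our lower bounds depend on $m$ and are badly scaled, so they do not describe typical data. It remains open how the answer changes under a margin assumption. We also leave open the constant in Theorem 1 for $n=2$, and the exact constant between $(n-1)T$ and $(n+1)T$ in Corollary 1.

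## Appendix

The following is the standard consequence of Helly's theorem for convex programs (see [5]), applied once per iteration. We include the proof to account for ties and for the stopping test.

**Proposition 6** *Let $T$ be finite, and let $d_t\le n+q$ be the number of variables not eliminated in the $t$-th linear program. There are sets $S_t$ of at most $d_t$ sampled constraints such that every subsample containing $S_1\cup\dots\cup S_T$ gives the same first $T$ iterates. For $S_1$ one may take any smallest subsample that gives the same first iterate.*

*Proof* Consider the $t$-th program in its $d_t$ variables. If it produces a new iterate, let $Z_t$ be the set of points that strictly precede this iterate in the lexicographic order of

$$\Big(\sum_iw_i|x_i|,\ x_1,\dots,x_n,\ |\theta|\Big).$$

If the algorithm stops instead, let $Z_t$ be the set of points with cost strictly below the optimal value.

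In both cases $Z_t$ is convex and does not meet the feasible set. By Helly's theorem, some collection of at most $d_t+1$ sets, taken among $Z_t$ and the sampled halfspaces, has empty intersection. The program is feasible, so $Z_t$ belongs to this collection. Let $S_t$ consist of the other members. After termination take $S_t=\emptyset$.

Now take a subsample containing all the sets $S_t$. By induction on $t$, its $t$-th program has the same weights and the same eliminated variables. The original solution is feasible for it, and no point of $Z_t$ is. Hence the optimal value, the outcome of the stopping test, and the next iterate are unchanged. Finally, any subsample giving the same first iterate excludes $Z_1$, and so can serve as $S_1$. □
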